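\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\smallskip{\bf Proof:}}{\hfill$\square$\par\medskip}

\begin{document}
\title{On the Mode Patterns and the Entropy of the Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the Barzilai-Borwein (BB) method is applied to a quadratic problem, each coefficient of the gradient is at every iteration in a shrinking mode or a fluctuation mode. We ask which sequences of modes can occur. For every Hessian with $n\geq3$ distinct eigenvalues, we prove that the inverse stepsizes can follow any finite chain of monotone sweeps through the spectrum. As a result, the number of mode patterns grows exponentially with their length, with base at least $(1-o(1))\,n/\log n$. An example shows that this base is asymptotically tight up to a factor of $2$. For $n\geq4$ we also prove that the normalized iteration has positive topological entropy, on compact invariant sets where the method converges at any prescribed, sufficiently small linear rate.
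\end{abstract}

\section{Introduction}

The Barzilai-Borwein (BB) method \cite{BB} differs from the steepest descent (SD) method, on a quadratic problem, only by using each stepsize one iteration late. This delay changes the dynamics completely. The SD stepsizes settle into a cycle of length two \cite{Akaike}, while the BB stepsizes usually move over the spectrum with no visible order. Van den Doel and Ascher \cite{DA} gave numerical evidence that this motion is chaotic.

The rigorous theory has concentrated on the speed of convergence. Raydan \cite{Raydan} proved convergence for strongly convex quadratics, and Dai and Liao \cite{DL} proved that it is $R$-linear. Li and Sun \cite{LS} obtained the rate $1-1/\kappa$, where $\kappa$ is the condition number, and Yang and Yuan \cite{YY} found the sharp worst-case rate $(\kappa-1)/(\kappa+1)$. A simplified model led Dai and Fletcher \cite{DF} to predict a change of behavior between dimensions three and four. In dimension three, Gu \cite{Gu} characterized superlinear convergence for unequally spaced eigenvalues. In each dimension $n\geq4$, Li, Jiang and Hong \cite{LJH} gave a computer-assisted proof that the normalized iteration has an attracting $7$-cycle, and hence converges only linearly, on an open set of problems near one particular spectrum.

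These results say little about how irregular the iteration can be. The analysis in \cite{LS} offers a way to measure this. It assigns to each coefficient of the gradient a ``shrinking mode'' or a ``fluctuation mode'', and its estimates hold whatever the order of the modes is. Which orders actually occur, and how many are there? The answer is not clear in advance. The modes are constant in the worst-case example of \cite{LS} and eventually periodic in the examples of \cite{LJH}, and an initial point supplies only $n$ parameters with which to control arbitrarily many iterations.

In this paper, we show that the BB method produces nearly as many patterns as there is room for. Let the Hessian be \emph{any} positive definite matrix with $n\geq3$ distinct eigenvalues. We prove that the inverse stepsizes can visit the eigenvalues along any finite chain of monotone sweeps, and along a large class of infinite chains (Theorem \ref{thm:chain}). It follows that the number of mode patterns of length $N$ is $\gamma^{N+o(N)}$, where
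\[
\max\Big\{(n-1)^{1/3},\ (1-o(1))\frac{n}{\log n}\Big\}\leq\gamma\leq n-1
\]
(Theorem \ref{thm:count}). The logarithm cannot be removed, since $\gamma\leq(2+o(1))\,n/\log n$ when each eigenvalue is at least twice the preceding one. For $n\geq4$ we further construct compact invariant sets of positive topological entropy, at least $\log n-\log\log n-O(1)$, one for each sufficiently small linear rate (Theorem \ref{thm:chaos}). To our knowledge, neither exponential growth of the patterns nor positive entropy had been proved for the BB method on any quadratic. The proofs use no computer assistance.

Section \ref{sec:setting} fixes the notation, and Section \ref{sec:motivation} explains the mechanism in three dimensions. The theorems are proved in Section \ref{sec:main}. Section \ref{sec:example} contains the example showing tightness, and Section \ref{sec:conclusion} concludes.

\section{The BB Method and Its Modes}\label{sec:setting}

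We minimize $f(x)=\frac12x^\top Ax$, where $A$ has eigenvalues $0<\lambda_1<\cdots<\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, with $n\geq3$. A linear term can be removed by translation. A repeated eigenvalue can be counted once, because each iteration multiplies the whole component in its eigenspace by one scalar.

Write the gradient as $g_k=\sum_i d_k^iv_i$ and the iteration as $x_{k+1}=x_k-g_k/\mu_k$. The BB method is
\begin{equation}\label{eq:bb}
d_{k+1}^i=\Big(1-\frac{\lambda_i}{\mu_k}\Big)d_k^i,\qquad
\mu_{k+1}=\frac{\sum_j\lambda_j(d_k^j)^2}{\sum_j(d_k^j)^2}.
\end{equation}
We call a run \emph{standard} if all $d_0^i$ are nonzero and, as in \cite{LS}, the first step is an SD step, so that $\mu_0=\mu_1$.

Following \cite{LS}, coefficient $i$ is in the \emph{shrinking mode} at iteration $k$ if $\sum_j(\lambda_j-\lambda_i)(d_k^j)^2\geq0$, and in the \emph{fluctuation mode} otherwise. The inequality says that $\lambda_i\leq\mu_{k+1}$. Thus all $n$ modes are recorded by the \emph{mode number}
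\[
m_k=\#\{i:\lambda_i\leq\mu_{k+1}\}\in\{1,\dots,n-1\}.
\]
Let $W_N(A)$ be the number of different \emph{patterns} $(m_k,\dots,m_{k+N-1})$, over all $k\geq0$ and all standard runs. Since $W_{N+N'}\leq W_NW_{N'}$, the limit
\[
\gamma(A)=\lim_{N\to\infty}W_N(A)^{1/N}\in[1,n-1]
\]
exists.

As in \cite{LJH,Gu}, we discard the length of the gradient. A \emph{state} is a pair $(w,\mu)$. Its \emph{weights} $w_i\geq0$ satisfy $w_1w_n>0$ and are taken up to a common positive factor, and its \emph{value} $\mu$ lies in $(\lambda_1,\lambda_n)$. With $w_i=(d_k^i)^2$, relation \eqref{eq:bb} becomes a continuous map of the set of states into itself:
\[
T(w,\mu)=\bigg(\big((\lambda_i-\mu)^2w_i\big)_{i=1}^n,\ \frac{\sum_i\lambda_iw_i}{\sum_iw_i}\bigg).
\]
A state is \emph{regular} if all its weights are positive and its value is not an eigenvalue. The preimages of a regular state $(w,\mu)$ are the states $(w^-,\xi)$ with
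\begin{equation}\label{eq:back}
w_i^-=\frac{w_i}{(\lambda_i-\xi)^2},\qquad
\sum_{i=1}^n\frac{(\lambda_i-\mu)w_i}{(\lambda_i-\xi)^2}=0.
\end{equation}

Throughout, $\Delta=\min_i(\lambda_{i+1}-\lambda_i)$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Implied constants depend only on $A$ unless stated otherwise.

\section{Dynamics of the Modes}\label{sec:motivation}

This section is for intuition only. Take $(\lambda_1,\lambda_2,\lambda_3)=(1,2,3)$ and a small $\delta>0$. Ignoring constant factors in the weights and in the small terms, three iterations can go as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$k$ & weights & $\mu_k$\\
\midrule
$0$ & $(1,\ \delta^4,\ \delta^2)$ & $1+\delta$\\
$1$ & $(1,\ \delta^2,\ 1)$ & $1+\delta^2$\\
$2$ & $(\delta^4,\ \delta^2,\ 1)$ & $2\pm\delta^3$\\
$3$ & $(\delta^4,\ \delta^8,\ 1)$ & $3-\delta^2$\\
\bottomrule
\end{tabular}
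\end{center}
Two features of the table matter.
\begin{enumerate}
\item At $k=1$ the outer weights are comparable. By tuning their ratio, we can place $\mu_2$ on either side of $\lambda_2$, and so choose the mode of the middle coefficient.
\item For both choices, the last row is the mirror image of the first, with $\delta^2$ in place of $\delta$. The same choice is therefore available again.
\end{enumerate}
Tuning all these ratios from the initial point would be awkward. We will instead run the method backward, where each choice is just a choice of a root in \eqref{eq:back}. Two difficulties then remain. The backward orbit has to arrive at an SD first step, and for linear convergence we have to keep $\delta$ from tending to zero.

\section{Main Results}\label{sec:main}

We begin with the orders in which the eigenvalues will be visited.

\begin{definition}[Sweeps and chains]
An \emph{entry} is a pair $(i,\sigma)$ of an index and a sign.
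\begin{enumerate}
\item A \emph{sweep} is a list of at least three entries with strictly monotone indices, with sign $+$ at its smallest index and sign $-$ at its largest index. These two entries are \emph{end entries}; the inner signs are arbitrary. The sweep is \emph{crossing} if its end indices are $1$ and $n$.
\item A \emph{chain} is a concatenation of sweeps, each starting with the index at which the previous one ends.
\item A run \emph{follows} the chain $(i_0,\sigma_0),(i_1,\sigma_1),\dots$ \emph{within} $\varepsilon$ if there is $k_0$ such that $0<\sigma_j(\mu_{k_0+j}-\lambda_{i_j})\leq\varepsilon$ for all $j$.
\end{enumerate}
\end{definition}

When we list only the indices of a sweep, its inner signs are $+$. For example, $(1,4,6),(6,5,3,2),(2,3,7)$ is a chain of ten entries. The reverse of a sweep is again a sweep.

Between two sweeps, one coefficient will dominate the gradient. We describe this on a logarithmic scale, as in \cite{DF,Gu}.

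\begin{definition}[Peaked states]
A regular state $(w,\mu)$ is \emph{peaked} at $(l,\sigma)$ with \emph{level} $G$ if $\mu=\lambda_l+\sigma e^{-G}$ and the \emph{depths} $D_i=\log(w_l/w_i)$ satisfy $D_i\geq\frac32G$ for all $i\neq l$.
\end{definition}

The first proposition supplies roots of \eqref{eq:back} on both sides of a chosen eigenvalue.

\begin{proposition}\label{prop:step}
There are constants $C_0$ and $\delta_0\in(0,\Delta/4]$ with the following property. Let $(w,\mu)$ be regular, fix an index $l$, and put $\nu_i=|\lambda_i-\mu|w_i$. Let $Q$ be the sum of the $\nu_i$ for which $\lambda_i$ is on the same side of $\mu$ as $\lambda_l$, and let $P$ be the sum of the other $\nu_i$. If $P\geq C_0Q$, then for each sign $\sigma$ the equation in \eqref{eq:back} has exactly one root $\xi=\lambda_l+\sigma\delta$ with $0<\delta\leq\delta_0$. This root depends continuously on the state, and
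\[
\delta^2\asymp\frac{\nu_l}{P},\qquad w_l^-\asymp\frac{P}{|\lambda_l-\mu|},\qquad w_i^-\asymp w_i\quad(i\neq l).
\]
\end{proposition}

\begin{proof}
The equation reads $\nu_l=\delta^2\Theta(\delta)$, where $\Theta(\delta)=\sum_{i\neq l}\pm\nu_i/(\lambda_i-\xi)^2$ and the plus signs belong to the terms of $P$. For $0\leq\delta\leq\Delta/4$ the denominators are $\asymp1$. If $C_0$ is large, we therefore have $\Theta\asymp P$ and $\Theta'=O(P)$. Hence $\delta^2\Theta(\delta)$ has positive derivative on a fixed interval $(0,\delta_0]$. After enlarging $C_0$ we also have $\nu_l\leq Q<\delta_0^2\Theta(\delta_0)$. This gives a unique root, which is simple and thus continuous, and it satisfies $\delta^2\asymp\nu_l/P$. The estimates on $w^-$ follow from \eqref{eq:back}.
\end{proof}

Repeating this step carries one peaked state back to another along any sweep.

\begin{proposition}\label{prop:sweep}
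There are constants $G_0$ and $C$ with the following property. Let $(i_0,\sigma_0),\dots,(i_r,\sigma_r)$ be a sweep, and let $(i_{r+1},\sigma_{r+1})$ be an end entry of some sweep, with $i_{r+1}=i_r$. Let $z_0$ be peaked at $(i_0,\sigma_0)$ with level $G\geq G_0$, depths $D_i$ and largest depth $D$. Then there are regular states $z_1,\dots,z_{r+1}$, continuous in $z_0$, such that $Tz_j=z_{j-1}$ and $z_j$ has value $\lambda_{i_j}+\sigma_j\delta_j$, where
\begin{equation}\label{eq:delta}
C^{-1}e^{-D/2}\leq\delta_j\leq Ce^{-G/4}.
\end{equation}
The state $z_{r+1}$ is peaked at $(i_{r+1},\sigma_{r+1})$, and its level and depths are
\begin{equation}\label{eq:depth}
G'=\frac{D_{i_r}}4+O(1),\qquad
D_i'=2G'+O(1)+
\begin{cases}
G,& i=i_1,\\
0,& i=i_j,\ j\notin\{1,r,r+1\},\\
D_i,& i\text{ not in the sweep}.
\end{cases}
\end{equation}
In particular, $G'\geq G/4$ and $\max_iD_i'\leq2D$.
\end{proposition}

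\begin{proof}
By symmetry, assume that the sweep is increasing. Normalize $w_{i_0}=1$. We obtain $z_j$ from Proposition \ref{prop:step} with $(l,\sigma)=(i_j,\sigma_j)$, without renormalizing. There are at most $n$ steps, and step $j$ changes every weight other than $w_{i_j}$ by a bounded factor.

For $j=1$, the current value lies just above $\lambda_{i_0}$. Thus $P\asymp e^{-G}$ and $Q=O(e^{-3G/2})$. We obtain
\[
w_{i_1}\asymp e^{-G},\qquad \delta_1\asymp e^{(G-D_{i_1})/2}\leq e^{-G/4}.
\]

For $2\leq j\leq r$, the current value is at distance $\delta_{j-1}$ from $\lambda_{i_{j-1}}$. All weights are $O(1)$ and $w_{i_0}\asymp1$, so $P\asymp1$. The indices above $i_{j-1}$ have not been used and have weights $O(e^{-3G/2})$, while $\nu_{i_{j-1}}=O(\delta_{j-1})$. Thus $Q=O(e^{-G/4})$ for either sign $\sigma_{j-1}$. We obtain
\[
w_{i_j}\asymp1,\qquad\delta_j\asymp e^{-D_{i_j}/2}.
\]

For $j=r+1$, the current value is $\lambda_{i_r}-\delta_r$. Again $P\asymp1$ and $Q=O(e^{-G/4})$, and now $\nu_{i_r}\asymp\delta_r$. We obtain
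\[
w_{i_r}\asymp\delta_r^{-1},\qquad\delta_{r+1}\asymp\delta_r^{1/2}.
\]

All the roots lie in $(\lambda_1,\lambda_n)$, since $(1,-)$ and $(n,+)$ occur in no sweep. With $G'=-\log\delta_{r+1}$, the three displays give \eqref{eq:delta} and \eqref{eq:depth}. Finally, $G'\geq\frac38G-O(1)$ and $2G'-O(1)\leq D_i'\leq\frac32D+O(1)$, which gives the remaining claims when $G_0$ is large.
\end{proof}

We say that $z_{r+1}$ is the \emph{pullback} of $z_0$ along the sweep. Its forward orbit passes through the sweep in reverse order. When we pull back along several sweeps in turn, the extra entry $(i_{r+1},\sigma_{r+1})$ is the first entry of the next one.

Standard runs start on a hypersurface of states, so a given state need not lie on any of them. The same obstacle appears in \cite{LJH}, where a connecting orbit is certified numerically. We overcome it with the linear recurrence of the two-dimensional method \cite{BB,Dai}, which makes backward orbits spiral.

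\begin{proposition}\label{prop:start}
There are an end entry $(a,\sigma)$ and a constant $G_1$ with the following property. Let $H$ be a connected set of states peaked at $(a,\sigma)$, all of level at least $G_1$. If the level of one state in $H$ is at least $128$ times the largest depth of another, then some state in $H$ lies on a standard run.
\end{proposition}

\begin{proof}
Choose three consecutive indices $a,b,c$, in increasing or decreasing order, such that $p=|\lambda_b-\lambda_a|$ and $q=|\lambda_c-\lambda_b|$ satisfy
\[
p\leq2\Delta,\qquad p^3(p+q)\neq q^4.
\]
To do so, first take $p=\Delta$. If $p^3(p+q)=q^4$, then $p<q<2p$, and exchanging $a$ and $c$ works. Let $\sigma$ be the sign of $b-a$. In this proof we measure spectral distances in units of $p+q$, so that $p+q=1$ and $p^3\neq q^4$.

\emph{Step 1: two preliminary sweeps.} Here $\sim$ and $o(1)$ refer to $G_1\to\infty$, uniformly on $H$. Take a state in $H$ with $w_a=1$, $w_c=v$ and value at distance $\delta$ from $\lambda_a$, and pull it back along $(a,b,c)$. By the proof of Proposition \ref{prop:sweep}, the equation $\sum_i(\lambda_i-\mu)w_i^-=0$ has just two leading terms at each step: those of $a,b$ at the first step, and those of $a,c$ at the other two. Hence the weights $(w_a,w_b,w_c)$ of $z_1,z_2,z_3$ are asymptotic to
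\[
\Big(\frac1{p^2},\frac{\delta}{p^3},\frac{v}{q^2}\Big),\qquad
\Big(\frac1{p^2},\frac{\delta}{p^3q^2},\frac1{pq}\Big),\qquad
\Big(\frac1{p^2},\frac{\delta}{p^3q^4},\frac1{p^2\delta_2}\Big).
\]
Comparing the last coordinates gives $\delta_2^2\sim vp/q$ and $\delta_3^2\sim\delta_2p/q$. For $z_3$, put $\delta'=\delta_3$, $u'=w_b/w_c$ and $v'=w_a/w_c$. Then
\[
v'\sim\frac qp\,\delta'^2,\qquad v'^2\sim\frac pq\,v,\qquad u'\sim\frac{v'\delta}{pq^4}.
\]
Now pull back along $(c,b,a)$, ending at $(a,\sigma)$. The same relations with $p$ and $q$ exchanged give
\[
v''\sim\frac pq\,\delta''^2,\qquad v''\sim\frac qp\,\delta',\qquad
u''\sim\frac{v''\delta'}{qp^4}\sim\frac{\delta''^4}{pq^4}.
\]
Let $H'$ be the connected set of resulting states. By the last claim of Proposition \ref{prop:sweep}, it contains two states whose levels differ by a factor of at least $2$. It suffices to find a state of $H'$ on a standard run.

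For a regular state with value between $\lambda_a$ and $\lambda_b$, define
\[
t=\log\frac{w_b}{w_a},\quad s=\log\frac{\mu-\lambda_a}{\lambda_b-\mu},\quad
\omega=(\mu-\lambda_a)(\lambda_b-\mu),\quad U=\frac{\sum_{i\neq a,b}w_i}{\sqrt{w_aw_b}}.
\]
A state in $H'$ with level $G$ and $w_a=1$ has $w_b\asymp e^{-4G}$, and by \eqref{eq:depth} its other weights are $O(e^{-2G})$. On $H'$ we therefore have
\begin{equation}\label{eq:offset}
s=-G+O(1),\qquad t=4s+\log(p^3/q^4)+o(1),\qquad U=O(1).
\end{equation}

\emph{Step 2: the backward spiral.} If $\mu$ lies between $\lambda_a$ and $\lambda_b$, the sum in \eqref{eq:back} has positive derivative in $\xi$ on this interval and runs from $-\infty$ to $+\infty$. Its unique root there defines a continuous inverse branch $S$ of $T$. For $z\in H'$, let $t_k,s_k,\omega_k,U_k$ be the quantities belonging to $S^kz$. Then \eqref{eq:back} gives
\[
t_k=t_{k+1}-2s_{k+1},\qquad U_{k+1}\leq\min\{1/3,\ \omega_{k+1}/\Delta^2\}\,U_k.
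\]
For the factor $1/3$, map the interval affinely onto $(-1,1)$. Since $p\leq2\Delta$, the other eigenvalues then have modulus at least $2$, and $3(1-\xi^2)\leq(2-|\xi|)^2$.

Put $e_k=t_{k+1}-s_k$. Dividing the equation in \eqref{eq:back} by the geometric mean of the moduli of its terms $a$ and $b$, we get
\[
|e_k|\leq2|\sinh(e_k/2)|=O\big(U_{k+1}/\sqrt{\omega_k}\big).
\]
Proposition \ref{prop:step} applies to $z$ with $l=b$, $P\asymp e^{-G}$ and $Q=O(e^{-2G})$, and gives $\omega_1\asymp e^{-3G/2}$. So $U_1=O(e^{-3G/2})$ and $e_0=O(e^{-G})$. For $k\geq1$ we have $U_{k+1}\leq U_k=O(\omega_kU_{k-1})$, and hence $e_k=O(U_{k-1}\sqrt{\omega_k})$. Altogether, $e_k=O(3^{-k}e^{-3G/4})$ for all $k\geq0$, and
\[
\begin{pmatrix}t_{k+1}\\ s_{k+1}\end{pmatrix}
=B\begin{pmatrix}t_k\\ s_k\end{pmatrix}+e_k\begin{pmatrix}1\\ 1/2\end{pmatrix},\qquad
B=\begin{pmatrix}0&1\\-1/2&1/2\end{pmatrix}.
\]
The eigenvalues of $B$ are $(1\pm\sqrt{-7})/4$. Thus $\sqrt2B$ is similar to a rotation by an angle $\theta$ with $2\cos2\theta=-3/2$. This number is not an algebraic integer, so $\theta/\pi$ is irrational. Since $\sqrt2<3$, the limit
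\[
\Psi(z)=\lim_{k\to\infty}B^{-k}(t_k,s_k)^\top=(t_0,s_0)^\top+O(e^{-3G/4})
\]
exists.

\emph{Step 3: meeting a standard run.} By \eqref{eq:offset}, the ratio of the two coordinates of $\Psi(z)$ is
\[
4-\frac{\log(p^3/q^4)+o(1)}{G}.
\]
The logarithm is nonzero. If $G_1$ is large, the two states of $H'$ found in Step 1 therefore have linearly independent vectors $\Psi$. With $\ell(t,s)=-(t+s)/2$, we have
\[
2^{k/2}(s_{k+1}-s_k)-\ell\big((\sqrt2B)^k\Psi(z)\big)\longrightarrow0\qquad(k\to\infty).
\]
Two independent vectors can be rotated to strictly opposite sides of a given line, and the multiples of $\theta$ are dense modulo $2\pi$. So for some $k$, the continuous function $s_{k+1}-s_k$ takes both signs on $H'$. It then vanishes at some $z\in H'$. The regular state $S^{k+1}z$ has the same value as its image under $T$, so it is the initial state of a standard run through $z$.
\end{proof}

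We can now prescribe the order in which the BB method visits the eigenvalues.

\begin{theorem}\label{thm:chain}
Let $n\geq3$ and $\varepsilon>0$. Consider an infinite chain in which every index appears infinitely often and all but finitely many sweeps are crossing. Then some standard run follows this chain within $\varepsilon$. Along this run no coefficient ever vanishes, and $\|g_k\|\leq C\exp(-2^{k/n}/C)$ for a constant $C$ depending on the run.

Moreover, every finite chain is followed within $\varepsilon$ by the standard runs from a nonempty open set of initial points.
\end{theorem}

\begin{proof}
Every end index can be joined by a sweep to $1$ or to $n$, and $1$ can be joined to $n$. After prepending a few sweeps, we may thus assume that the chain starts at the index $a$ of Proposition \ref{prop:start}. Number the sweeps $0,1,2,\dots$, and suppose that they are crossing from number $j_0$ on.

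Let $L$ be large and $M>j_0$. Start from the state peaked at the last entry of sweep $M-1$, with level $G^{(M)}=2^{M-j_0}L$ and all depths equal to $2G^{(M)}$. Pull it back along the reverses of the sweeps $M-1,\dots,0$, ending at $(a,\sigma)$. Let $z^{(j)}$ be the peaked state obtained from sweep $j$, and $G^{(j)}$ its level.

For $j\geq j_0$, the state $z^{(j+1)}$ is peaked at one end of the spectrum, and by \eqref{eq:depth} the other end has depth $2G^{(j+1)}+O(1)$. Hence $G^{(j)}=G^{(j+1)}/2+O(1)$. Summing the errors gives
\begin{equation}\label{eq:levels}
G^{(j)}=2^{j-j_0}L+O(1)\qquad(j_0\leq j\leq M),
\end{equation}
uniformly in $M$. Inductively, all levels are at least $4^{-j_0}L/2$, so all the pullbacks are defined.

For each fixed $j$, the depths of $z^{(j)}$ are at most $\Gamma_jL$ for all large $M$, where $\Gamma_j$ does not depend on $L$ or $M$. Indeed, each index $i$ appears in some sweep $j'\geq\max\{j,j_0\}$. By \eqref{eq:depth}, its depth in $z^{(j')}$ is at most $2G^{(j')}+G^{(j'+1)}+O(1)$, and each further pullback increases it by at most a quantity of the same form. With \eqref{eq:levels}, this proves the bound for $j\geq j_0$. Each of the remaining $j_0$ pullbacks at most doubles the largest depth.

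Fix a large $L_1$ and put $L_2=256\cdot4^{j_0}\Gamma_0L_1$. As $L$ ranges over $[L_1,L_2]$, the state $z^{(0)}$ traces a curve. For large $M$ these curves lie in one compact set of peaked states. A subsequence therefore converges in the Hausdorff metric to a compact connected set $H$. This set contains a state with all depths at most $\Gamma_0L_1$ and a state of level at least $128\Gamma_0L_1$. By Proposition \ref{prop:start}, a standard run passes through $H$.

For each fixed sweep, both bounds in \eqref{eq:delta} are uniform in $M$. By continuity of $T$, the run follows the chain within $\varepsilon$ if $L_1$ is large. No $\mu_k$ is an eigenvalue, so no coefficient vanishes.

Eventually, every second sweep of the run is preceded by a state peaked at index $1$. These states are at most $2n$ iterations apart, and by \eqref{eq:levels} the one at iteration $k$ has level $G\geq2^{k/n}/C$. At such a state, $\|g_k\|\leq\sqrt n\,|d_k^1|$ and $|d_{k+1}^1|\leq\lambda_1^{-1}e^{-G}|d_k^1|$. The sequence $|d_k^1|$ is decreasing, and one iteration multiplies $\|g_k\|$ by at most $\lambda_n/\lambda_1$. This gives the stated bound on $\|g_k\|$.

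Finally, a finite chain extends to an infinite chain of the above kind. We apply the first part with $\varepsilon/2$ and use continuity in the initial point.
\end{proof}

Counting chains gives the growth of the mode patterns.

\begin{theorem}\label{thm:count}
For every $A$ with $n\geq3$ distinct eigenvalues, every finite word over $\{1,\dots,n-1\}$ occurs as $m_k,m_{k+3},m_{k+6},\dots$ in some standard run. In particular, $\gamma(A)\geq(n-1)^{1/3}$. Furthermore,
\[
\gamma(A)\geq(1-o(1))\frac{n}{\log n}\qquad(n\to\infty),
\]
where $o(1)$ depends only on $n$.
\end{theorem}

\begin{proof}
Take $\varepsilon<\Delta$ in Theorem \ref{thm:chain}. The entry $(i,+)$ then produces the mode number $i$, and $(i,-)$ produces $i-1$. In a chain of crossing sweeps of length three, each middle entry can thus produce any of $1,\dots,n-1$. This proves the first claim.

For large $n$, put $h=\lceil\log n\rceil$ and $J=\lceil n/h^2\rceil$. Use sweeps with $h$ inner indices from $\{J+1,\dots,n-J\}$, all with sign $+$, which end alternately among the $J$ largest and the $J$ smallest indices. Each sweep has $h+2$ entries and can be chosen in $J\binom{n-2J}{h}$ ways, and different choices give different patterns. By Stirling's formula,
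\[
(h+2)\log\gamma(A)\geq(h+1)\log n-h\log h+h+O(\log h),
\]
with an absolute implied constant. Dividing by $h+2$ gives $\log\gamma(A)\geq\log n-\log\log n-o(1)$.
\end{proof}

The infinite runs in Theorem \ref{thm:chain} converge superlinearly, and their states leave every compact set of regular states. A fourth eigenvalue allows us to hold the level within a fixed range. In the next theorem the first stepsize is part of the state, and need not be an SD step.

\begin{theorem}\label{thm:chaos}
For every $A$ with $n\geq4$ distinct eigenvalues there is $\rho_0>0$ such that the following holds. For each $\rho\in(0,\rho_0]$ there is a compact set $K$ of regular states, with $T(K)\subset K$, such that:
\begin{enumerate}
\item for some constant $C_\rho$, every run starting in $K$ satisfies
\[
C_\rho^{-1}\rho^k\|g_0\|\leq|d_k^i|\leq C_\rho\,\rho^k\|g_0\|\qquad\text{for all $i$ and $k$;}
\]
\item the topological entropy of $T$ on $K$ is positive and at least $\log n-\log\log n-C_*$, where $C_*$ is an absolute constant.
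\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: raising the level.} Take a state of large level peaked at $(1,+)$, with $X=D_{n-1}$ and $Y=D_n$. Pull it back along the \emph{block}
\[
(1,2,n-1),\quad(n-1,2,1),\quad(1,n-1,n).
\]
Up to $O(1)$, relation \eqref{eq:depth} gives in turn
\[
\begin{array}{lll}
G=X/4,& D_1=X/2,& D_n=Y+X/2;\\
G=X/8,& D_2=X/2,& D_n=Y+3X/4;\\
G=3X/16+Y/4,\quad& D_2=7X/8+Y/2,\quad& D_1=3X/8+Y/2.
\end{array}
\]
The new state is peaked at $(n,-)$. We can continue with the mirror image of the block under $i\mapsto n+1-i$, where $X'=D_2$ and $Y'=D_1$ take the roles of $X$ and $Y$. The quantity $F=4X+3Y$ becomes $F'=\frac{37}8X+\frac72Y+O(1)$. Hence
\begin{equation}\label{eq:amp}
\tfrac98F\leq F'\leq13Y'.
\end{equation}

\emph{Step 2: rounds.} Fix $1\leq h\leq n-3$. A \emph{home state} is a state peaked at $(1,+)$ whose depths are at most five times its level. A \emph{round} pulls a home state back along the following sweeps, in this order:
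\begin{enumerate}
\item[(a)] $2n$ crossing sweeps, each with $h$ freely chosen inner indices;
\item[(b)] either $36n$ blocks as in Step 1 (a \emph{raising} round), or $108n$ crossing sweeps with the single inner index $2$ (a \emph{lowering} round);
\item[(c)] the sweeps $(1,2,\dots,n)$ and $(n,n-1,\dots,1)$.
\end{enumerate}
Both kinds of round have $\tau=2n(h+165)$ steps. Let the initial level $G$ be large. By \eqref{eq:depth}, after (c) every depth is at most four times the level plus $O(1)$, so the round ends at a home state.

In a lowering round, the first sweep gives level at most $5G/4+O(1)$, and every later sweep halves the level up to $O(1)$. The final level is thus at most $G/2$. In a raising round, the level after (a) is at least $16^{-n}G$, so that $F\geq10\cdot16^{-n}G$. By \eqref{eq:amp} and $(9/8)^6>2$, after (b) we have $D_n\geq10\cdot4^nG/13$. The final level $D_n/8+O(1)$ is thus at least $2G$.

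Let $E$ be the sum of the positive numbers $-\log(1-\lambda_1/\mu)$ over the $\tau$ states created in the round. There is a constant $C\geq2$ such that all levels and depths in the round lie in $[G/C,CG]$, and
\[
G/C\leq E\leq CG.
\]
The statement on levels and depths follows from the last claim of Proposition \ref{prop:sweep}. The upper bound on $E$ follows from \eqref{eq:delta}, and the lower bound from the final state alone.

\emph{Step 3: steering the rate.} Put $E_*=\tau\log(1/\rho)$, which is large when $\rho_0$ is small. Start from a home state of level $E_*$ and perform rounds. Let $\Sigma$ be the sum of $E-E_*$ over the completed rounds. Before each round, set a threshold equal to $E_*/C^2$ if $\Sigma\geq0$, and to $C^2E_*$ if $\Sigma<0$. Use a raising round if the level is below the threshold, and a lowering round otherwise. The levels of the home states then stay in $[E_*/C^3,C^3E_*]$.

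Consider consecutive rounds that all begin with $\Sigma\geq0$. After at most $5\log_2C+1$ of them the level is below $E_*/C^2$. From then on it is at most $E_*/C$, so $E\leq E_*$ and $\Sigma$ does not increase. In the same way, while $\Sigma<0$, the level is at least $CE_*$ after a bounded number of rounds, and $\Sigma$ does not decrease. Consequently $|\Sigma|=O(E_*)$, whatever the number of rounds and the choices in (a).

By \eqref{eq:delta} and the bounds on the depths, all states so created lie in one compact set $\Omega$ of regular states. The bound on $\Sigma$ gives a constant $R$ such that the values along every segment $I$ of these finite orbits satisfy
\begin{equation}\label{eq:rate}
\Big|\sum_{k\in I}\big(\log(1-\lambda_1/\mu_k)-\log\rho\big)\Big|\leq R.
\end{equation}

\emph{Step 4: the invariant set.} Let $K$ consist of the states whose forward orbit stays in $\Omega$ and satisfies \eqref{eq:rate} on every finite segment. Then $K$ is compact and $T(K)\subset K$. The first claim follows from \eqref{eq:bb}, \eqref{eq:rate} and the boundedness of the weight ratios on $\Omega$.

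Fix $M$. Perform $M'>M$ rounds, with prescribed choices in (a) for the last $M$ of them, and let $M'\to\infty$. Any limit point of the final states lies in $K$. During its first $M\tau$ iterations, its values are within $\Delta/4$ of the prescribed eigenvalues, at times that do not depend on the choices. We obtain $\binom{n-2}{h}^{2nM}$ orbits in $K$, any two of which have values at least $\Delta/2$ apart at some time $k\leq M\tau$. By the definition of topological entropy through separated sets, the entropy is at least
\[
\frac{1}{h+165}\log\binom{n-2}{h}>0.
\]
For large $n$, the choice $h=\lceil\log n\rceil$ makes this at least $\log\frac{n-2}{h}-165$. This proves the second claim.
\end{proof}

\textbf{Remark 1}: Theorems \ref{thm:chain} and \ref{thm:chaos} show that, for every matrix with $n\geq4$, the rates $\lim_k\|g_k\|^{1/k}$ attained with all coefficients nonzero include a whole interval $[0,\rho_0]$, when the first stepsize is free. In two dimensions, by contrast, a run is either superlinear or has the rate $(\kappa-1)/(\kappa+1)$ \cite{Dai}.

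\textbf{Remark 2}: Positive entropy is not tied to fast convergence. The map $T$ commutes with a common translation of the eigenvalues and the value, a fact also used in \cite{LJH}. On $K$ we have $\mu-\lambda_1\geq\eta$ for some $\eta>0$. If we translate the spectrum so that $\lambda_1\to0$, the entropy is unchanged, while $|d_{k+1}^1/d_k^1|\geq1-\lambda_1/\eta=1-O(1/\kappa)$ on the translated set.

\section{Example with Growth of Order $n/\log n$}\label{sec:example}

A chain repeats an index at every turn, and this repetition causes the factor $\log n$ in Theorem \ref{thm:count}. The following example shows that some loss of this kind is forced by the method itself. It covers geometric spectra such as the one used for illustration in \cite{LS}.

\begin{proposition}\label{prop:upper}
If $n\geq3$ and $\lambda_{i+1}\geq2\lambda_i$ for all $i$, then
\[
\gamma(A)\leq\frac{2n}{\log n-2\log\log n}.
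\]
\end{proposition}

\begin{proof}
Suppose that $m_k\geq m_{k-1}+2$. Then $\mu_{k+1}\geq\lambda_{m_k}\geq2\lambda_{m_{k-1}+1}>2\mu_k$. Put $w_i=(d_k^i)^2$. Since $\sum_i(\lambda_i-\mu_{k+1})w_i=0$, we have
\[
\sum_i(\lambda_i-\mu_{k+1})(\lambda_i-\mu_k)^2w_i
=\sum_i(\lambda_i-\mu_{k+1})^2(\lambda_i+\mu_{k+1}-2\mu_k)w_i>0.
\]
Therefore $\mu_{k+2}>\mu_{k+1}$, and $m_{k+1}\geq m_k$. In other words, a rise of the mode number by two or more is never followed immediately by a fall.

Cut a pattern between $m_k$ and $m_{k+1}$ whenever $m_{k+1}-m_k\in\{0,1\}$. Each piece first decreases strictly and then increases strictly, where either part may be empty. A piece is thus determined by its first letter and by two subsets of $\{1,\dots,n\}$, which list its further letters. The first letter of every piece but the first has at most two possibilities, given the preceding piece. For $y>0$ it follows that
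\[
\sum_{N\geq1}W_N(A)\,y^N\leq n\sum_{j\geq1}\big(2y(1+y)^{2n}\big)^j.
\]
Take $y=(\log n-2\log\log n)/(2n)>0$. Then $2y(1+y)^{2n}\leq2ye^{2ny}\leq1/\log n<1$. The series converges, and hence $\gamma(A)\leq1/y$.
\end{proof}

Together with Theorem \ref{thm:count}, this gives
\[
(1-o(1))\frac n{\log n}\leq\inf_A\gamma(A)\leq(2+o(1))\frac n{\log n},
\]
where the infimum is over all positive definite matrices with $n$ distinct eigenvalues.

\section{Conclusion}\label{sec:conclusion}

We have studied the order in which shrinking and fluctuation modes can occur in the BB method. On every strongly convex quadratic with at least three distinct eigenvalues, the number of mode patterns grows exponentially, and the smallest possible base has order $n/\log n$. With at least four distinct eigenvalues, the normalized iteration has positive topological entropy at every sufficiently small linear rate.

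Our runs are specially constructed, and the results do not describe a randomly chosen initial point. It remains open whether chaotic runs can have positive Lebesgue measure, whether the exact rates of Theorem \ref{thm:chaos} are attained with an SD first step, and what the sharp constant in front of $n/\log n$ is.

\begin{thebibliography}{99}
\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{Dai} Y.-H. Dai. A new analysis on the Barzilai-Borwein gradient method. \emph{J. Oper. Res. Soc. China}, 1:187--198, 2013.
\bibitem{DF} Y.-H. Dai and R. Fletcher. On the asymptotic behaviour of some new gradient methods. \emph{Math. Program.}, 103:541--559, 2005.
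\bibitem{DL} Y.-H. Dai and L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22:1--10, 2002.
\bibitem{DA} K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. \emph{J. Sci. Comput.}, 51:560--581, 2012.
\bibitem{Gu} R. Gu. Root-superlinear convergence of the three-dimensional Barzilai--Borwein method and the choice of initial points. arXiv:2612.33496, 2026.
\bibitem{LJH} D. Li, X. Jiang and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\geq4$. arXiv:2607.21579, 2026.
\bibitem{LS} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.
\bibitem{Raydan} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13:321--326, 1993.
\bibitem{YY} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
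\end{thebibliography}

\end{document}
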